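# Frozen cores, clocks and universal computation in asymmetric neural networks

Claude

*Autonomous unpublished manuscript*

Keywords: disordered systems, attractor neural networks, computational complexity

## Abstract

Random neural networks with parallel sign dynamics are usually described through the statistics of trajectories started at random. We show that, for Gaussian couplings of any fixed symmetry $0<\eta<1$, a typical network of $N$ neurons is also a programmable computer. For fixed $\varepsilon>0$, with high probability it can execute every program with $s$ instructions on $k$ bits, exactly and for all times, provided $k^3\max(k,s)\le N^{1-\varepsilon}$. No coupling is changed and no external field is applied: the program is contained in a specially chosen initial configuration. The program length $N^{1-\varepsilon}$ is optimal up to $\varepsilon$.

This gives a lower bound on prediction in the same range of $\eta$. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, circuits of polynomial size cannot tell, for all initial configurations, whether the attractor is short or long, or whether two configurations lie in the same basin. This holds even if the circuits are tailored to the couplings. At $\eta=1$, circuits of quasi-polynomial size suffice.

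## 1 Introduction

The attractors of randomly coupled neurons depend strongly on the symmetry of the couplings [1–4]. Bastolla and Parisi [1] studied this dependence through the closing probabilities, which measure the chance that a trajectory first repeats itself at a given time and with a given period. Their arguments and simulations indicate a transition near $\eta=0.33$. Above it, typical trajectories end on cycles of length 2. Below it, they end on very long cycles whose basins resemble those of a Random Map.

These are statements about random initial configurations. We ask how far they can be strengthened. Given a typical network, is there a simple description of all its attractors, or a rule that tells where a given trajectory will end?

The model has $N$ neurons $\sigma_i=\pm1$, and its dynamics is

$$\sigma(t+1)=F(\sigma(t)),\qquad F(\sigma)_i=\operatorname{sign}h_i,\qquad h_i=\sum_jJ_{ij}\sigma_j. \tag{1}$$

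We set $J_{ii}=0$. The pairs $(J_{ij},J_{ji})$, $i<j$, are independent and Gaussian, with mean zero, unit variances and correlation $\eta$. The scale of $J$ does not affect (1). "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\eta$.

Networks with *designed* couplings can compute [5], are PSPACE-hard to predict [6, 7], and can have very long cycles [8, 9]. Networks with *random* couplings can approximate given functions if one may prune them [10]. They can also follow given trajectories approximately, for a finite time, if one may tune the biases [11]. In (1) the only freedom is the initial configuration. We prove that this is enough for exact simulation at all times, which to our knowledge is new.

An *instruction* on $k$ bits replaces $x\in\{\pm1\}^k$ by $x'$, where each $x_i'$ is the majority of three terms chosen from $\pm1,\pm x_1,\dots,\pm x_k$, with repetitions allowed. It can thus perform $k$ gates AND, OR, NOT or COPY in parallel. It also names the address of the next instruction. A *program* of width $k$ and length $s$ assigns an instruction to each address $p\in\{1,\dots,s\}$. It defines a map $\Pi$ on the pairs $(p,x)$.

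**Theorem 1.** *For $0<\eta<1$ there is $c=c(\eta)>0$ with the following property. Fix $0<\varepsilon<1$, and let $k=k(N)$ and $s=s(N)$ be positive integers with*

$$k^3\max(k,s)\le N^{1-\varepsilon}. \tag{2}$$

*Then w.h.p., simultaneously for all programs $\Pi$ of width $k$ and length $s$, there are at least $e^{cN}$ injective maps $\iota:(p,x)\mapsto\sigma$, with disjoint images, such that*

$$F^4\circ\iota=\iota\circ\Pi .$$

*The first $k$ neurons of $\iota(p,x)$ equal $x$, and the others do not depend on $x$. Along these trajectories all but $o(N)$ neurons stay constant.*

For example, take $k=1$. Then neuron 1 can be made to repeat any prescribed word of length $\lfloor N^{1-\varepsilon}\rfloor$, one letter every four steps. There are only $2^N$ initial configurations, so this is impossible for length $N+1$. The exponent of the program length is therefore optimal.

The next statement is the lower bound on prediction.

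**Theorem 2.** *Let $0<\eta<1$.*

*(a) For every language $\mathcal L\in\mathrm{PSPACE}$ there is $\gamma\in(0,1)$ such that the following holds w.h.p., with $u=\lfloor N^\gamma\rfloor$. There are a cycle $\Gamma$ of length 4 and a vector $\tau\in\{\pm1\}^{N-u}$ such that, for every $x\in\{\pm1\}^u$, the configuration $(x,\tau)$ reaches $\Gamma$ if $x\in\mathcal L$, and reaches a cycle of length at least $2^u$ otherwise.*

*(b) Consider the questions "does $\sigma$ reach a cycle of length at most 4?" and "do $\sigma$ and $\sigma'$ reach the same cycle?". Suppose that for one of them there is a constant $C$ such that, for all large $N$ and with probability at least $1/C$, some Boolean circuit of size $N^C$ answers it on all inputs. The circuit may depend arbitrarily on $J$. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

Theorem 1 fails at both ends of the interval.

**Proposition 3.** *(a) For $\eta=0$, the expected number of solutions of $F^4(\sigma)=\sigma$ is at most $e^{O(\sqrt N)}$.*

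*(b) For $\eta=1$, w.h.p. every trajectory reaches a cycle of length 1 or 2 within $e^{O(\log^2N)}$ steps, and both questions above have circuits of size $e^{O(\log^2N)}$.*

The proof rests on the abundance of fixed points at positive symmetry. In Section 2 we freeze almost all neurons in such a fixed point. There are so many choices that the frozen core can exert almost any prescribed fields on the remaining neurons. In Section 3 we use these fields as thresholds and build a machine from the remaining neurons. Its parts disturb one another through the random couplings, and we control this with a clock that activates one layer at a time. Section 4 compares the result with other models.

## 2 Frozen cores and their fields

We use four standard Gaussian facts [15, 16].

1. *Concentration.* A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2K^2}$.
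2. *Sudakov's inequality.* If centred jointly Gaussian variables $Y_1,\dots,Y_m$ satisfy $\mathbb E(Y_i-Y_j)^2\ge v^2$ for $i\neq j$, then $\mathbb E\max_iY_i\ge c\,v\sqrt{\log m}$, with $c>0$ absolute.
3. *Convex conditioning.* If a standard Gaussian vector is conditioned on a convex set of positive measure, each unit linear functional $W$ satisfies $\mathbb Ee^{tW}\le e^{t\mathbb EW+t^2/2}$. This is the Brascamp–Lieb variance bound applied to all exponential tilts.
4. *Quadratic tails.* A polynomial $\Psi$ of degree at most two in Gaussian variables satisfies $\Pr(|\Psi|>t\|\Psi\|_2)\le Ce^{-ct}$, with absolute constants.

Vector norms are Euclidean.

### 2.1 Fields produced by a large family

The use of Sudakov's inequality below follows Talagrand's work on the perceptron [17]. Correction in stages of decreasing size appears in Kim and Roche [18].

**Lemma 4.** *Fix $c,\delta>0$. Let $X\subset\{\pm1\}^n$ have at least $e^{cn}$ elements. Let $G$ be a $p\times n$ matrix of independent standard Gaussians, with $p\le n^{1-\delta}$. With probability $1-o(1)$, uniformly in $X$, every $v\in\mathbb R^p$ with $\|v\|\le n^{1-\delta}$ satisfies $\|G\xi-v\|\le n^{-2}$ for at least $e^{cn/2}$ elements $\xi\in X$.*

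*Proof.* Put $R=n^{1-\delta/2}$, so that $p\log n=o(R)$. We first show that there are constants $a\in(0,1)$ and $a'>0$ with the following property. Fix a unit vector $u$ and a set $Y\subset\{\pm1\}^n$ with $|Y|\ge e^{cn/2}$. Then, except with probability $e^{-a'R}$, there are $y\in\mathbb R^p$ and $Y'\subset Y$ such that

$$u\cdot y\ge a\sqrt{Rn},\quad \|y\|\le3\sqrt{Rn},\quad |Y'|\ge e^{-2R}|Y|,\quad \|G\xi-y\|\le n^{-3}\ \text{ on }Y'. \tag{3}$$

Choose $\rho>0$ so that Hamming balls of radius $\rho n$ have at most $e^{cn/4}$ points. Greedily divide at least half of $Y$ into groups of $\lceil e^R\rceil$ points at mutual Hamming distance at least $\rho n$.

By facts 1 and 2, a given group contains a point with $u\cdot G\xi\ge a\sqrt{Rn}$, except with probability $e^{-a^2R/2}$. By fact 1, all its points satisfy $\|G\xi\|\le\sqrt n(\sqrt p+2\sqrt R)$, except with probability $2e^{-R}$. By Markov's inequality, half of the groups have both properties, except with probability $e^{-a'R}$.

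This gives $e^{-R}|Y|/8$ points whose images satisfy the first two conditions in (3). Cover the ball of radius $3\sqrt{Rn}$ by $e^{o(R)}$ sets of diameter $n^{-3}$, and keep the set containing the most images. This proves (3).

Now let $\vartheta=\sqrt{1-a^2/9}$. Write $G=\sum_{j=1}^T\lambda_jG_j$, where the $G_j$ are independent copies of $G$, $\lambda_j=\lambda_1\vartheta^{j-1}$ and $\sum_{j\le T}\lambda_j^2=1$. Then $\lambda_1\ge a/3$. Put $D_j=9\lambda_j\sqrt{Rn}/a$.

Fix $v$, and start from $X_1=X$ and $v_1=v$, so that $\|v_1\|\le D_1$. At stage $j$ apply (3) to $G_j$ and $X_j$, with $u$ in the direction of $v_j$. Set $X_{j+1}=Y'$ and $v_{j+1}=v_j-\lambda_jy$. If $\|v_j\|\le D_j$, then

$$\|v_{j+1}\|^2\le\|v_j\|^2-\tfrac{2a^2}{9}D_j\|v_j\|+\tfrac{a^2}{9}D_j^2\le\vartheta^2D_j^2=D_{j+1}^2 .$$

By convexity, the second inequality need only be checked at $\|v_j\|=0$ and $\|v_j\|=D_j$.

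For a suitable $T=O(\log n)$ we obtain $\|G\xi-v\|\le(T+1)n^{-3}$ on $X_{T+1}$. All the sets $X_j$ have at least $e^{cn-2RT}\ge e^{cn/2}$ elements. The failure probability $Te^{-a'R}$ allows a union bound over an $n^{-3}$-net of targets, which has $e^{o(R)}$ points. ∎

### 2.2 Number of gapped fixed points

The average number of fixed points is exponential for $\eta>0$ [2]. We need exponentially many in a typical sample, with all fields bounded away from zero. Such gapped states are known for symmetric models [12, 13]. We combine a second moment bound with concentration, in the manner of Frieze [19].

**Lemma 5.** *For $0<\eta<1$ there are $\kappa_0,c_0>0$ such that w.h.p. a network of $n$ neurons has at least $e^{c_0n}$ configurations $\xi$ with $\xi_i(J\xi)_i\ge\kappa_0\sqrt n$ for all $i$.*

*Proof.* Put $y_i=\xi_i(J\xi)_i/\sqrt n$, and let $\bar y$ be the average of the $y_i$. Add independent Gaussian diagonal entries of variance $1+\eta$ to $J$. W.h.p. this changes all $y_i$ by $o(1)$, uniformly in $\xi$. Now

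$$\operatorname{Cov}(u\cdot Jv,\;u'\cdot Jv')=(u\cdot u')(v\cdot v')+\eta\,(u\cdot v')(v\cdot u').$$

Let $O$ have one or two orthonormal columns. The part of $JO$ orthogonal to these columns is independent of $A=O^{\mathsf T}JO$, and its law does not depend on $\eta$. The density of $JO$ with respect to its law at $\eta=0$ is therefore a constant times

$$\exp\Big(\frac\lambda2\|A_{\rm sym}\|_F^2-\frac{\eta}{2(1-\eta)}\|A_{\rm anti}\|_F^2\Big),\qquad\lambda=\frac\eta{1+\eta}<\frac12 . \tag{4}$$

*First moment.* For a standard Gaussian $y$ and a small $\kappa>0$, let $\beta=\Pr(y\ge\kappa)$ and $m=\mathbb E[y\mid y\ge\kappa]$. Call $\xi$ *good* if all $y_i\ge\kappa$ and $|\bar y-m|\le1/n$. Let $Z$ count the good configurations.

Take $O=\xi/\sqrt n$, so that $A=\sqrt n\,\bar y$. At $\eta=0$ the $y_i$ are independent standard Gaussians. Hence (4) and the local limit theorem give

$$\mathbb EZ\ge c\,n^{-1/2}e^{n\Sigma},\qquad\Sigma=\log(2\beta)+\lambda m^2/2 .$$

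For small $\kappa$ we have $\Sigma>0$.

*Second moment.* Let $\xi,\xi'$ have overlap $q=\xi\cdot\xi'/n\in(-1,1)$. Put $a=(1+q)/2$ and $b=(1-q)/2$. Take for the columns of $O$ the normalized vectors $\xi+\xi'$ and $\xi-\xi'$. Then $\sqrt n\,\bar y$ and $\sqrt n\,\bar y'$ are

$$aA_{11}+bA_{22}\pm\sqrt{ab}\,(A_{12}+A_{21}).$$

Suppose both configurations are good. Since $ab\ge1/(2n)$, we have $A_{12}+A_{21}=O(1)$, and so

$$\|A_{\rm sym}\|_F^2=\frac{2nm^2}{1+q^2}+W^2+O(1),\qquad W=\frac{bA_{11}-aA_{22}}{\sqrt{a^2+b^2}} .$$

For standard Gaussians $y,y'$ of correlation $q$, let $\beta(q)=\Pr(y,y'\ge\kappa)$ and $m(q)=\mathbb E[y\mid y,y'\ge\kappa]$. At $\eta=0$ the pairs $(y_i,y_i')$ are independent. They have correlation $q$ on the $an$ sites where $\xi$ and $\xi'$ agree, and $-q$ on the others. Thus the convex event "all $y_i,y_i'\ge\kappa$" has probability $\beta(q)^{an}\beta(-q)^{bn}$.

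The quantities $A_{11}/\sqrt n$ and $A_{22}/\sqrt n$ are the averages of $(y_i+y_i')/2$ over these two sets of sites. Conditionally on the convex event, therefore,

$$(\mathbb EW)^2=\frac{2n\Delta^2}{1+q^2},\qquad\Delta=b\,m(q)-a\,m(-q).$$

Averaging fact 3 over a centred Gaussian $t$ of variance $\lambda$ gives

$$\mathbb Ee^{\lambda W^2/2}\le(1-\lambda)^{-1/2}\exp\frac{\lambda(\mathbb EW)^2}{2(1-\lambda)} .$$

There are at most $2^na^{-an}b^{-bn}$ pairs of overlap $q$. By (4), their contribution to $\mathbb EZ^2$ is at most $Ce^{n(2\Sigma+\Phi_\kappa(q))}$, where

$$\Phi_\kappa(q)=a\log\frac{\beta(q)}{2a\beta^2}+b\log\frac{\beta(-q)}{2b\beta^2}+\frac\lambda{1+q^2}\Big(\frac{\Delta^2}{1-\lambda}-m^2q^2\Big). \tag{5}$$

At $\kappa=0$, put $\varrho=\frac2\pi\arcsin q$. Then

$$\beta(q)=\frac{1+\varrho}4,\qquad m(q)=m\,\frac{1+q}{1+\varrho},\qquad\Delta=-m\varrho\,\frac{1-q^2}{1-\varrho^2}.$$

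The first two terms of (5) sum to minus a relative entropy, so their sum is at most zero. For $0\le\varrho<1$ we have $\cos(\pi\varrho/2)\le1-\varrho^2$ and $\tan(\pi\varrho/2)\ge\pi\varrho/2$. These inequalities give $|\Delta|\le\frac2\pi m|q|$. Since $\lambda<1/2$,

$$\Phi_0(q)\le-\frac{\lambda m^2}{2}\Big(1-\frac8{\pi^2}\Big)q^2 . \tag{6}$$

We pass to small $\kappa>0$ in two ranges.

- For $|q|\le1/2$, the function $\Phi_\kappa(q)$ is smooth in $(\kappa,q)$, even in $q$, and zero at $q=0$. So $\Phi_\kappa(q)/q^2$ extends continuously, and it is negative for small $\kappa$ by (6).
- For $1/2<|q|<1$, repeat the estimate with the larger convex event "all $y_i,y_i'\ge0$", keeping the conditions on $\bar y$ and $\bar y'$. This replaces (5) by $\Phi_0(q)+O(\kappa)$, uniformly in $q$, which is again negative.

The overlaps $\pm1$ contribute $2\,\mathbb EZ$. Thus $\mathbb EZ^2\le n^{O(1)}(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\Pr(Z\ge e^{n\Sigma/2})\ge n^{-O(1)}$.

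*Concentration.* The defect $\|((\kappa-y_i)_+)_{i\le n}\|$ of a configuration is a 1-Lipschitz function of $J$ in Frobenius norm. So is the $\lceil e^{n\Sigma/2}\rceil$-th smallest defect, which vanishes with probability at least $n^{-O(1)}$. The matrix $J$ is a $\sqrt2$-Lipschitz image of a standard Gaussian vector, so by fact 1 this defect is w.h.p. at most $\log n$.

Hence w.h.p. at least $e^{n\Sigma/2}$ configurations have $y_i\ge-\log n$ everywhere, and $y_i\ge\kappa/2$ outside a set $E$ of $O(\log^2n)$ sites.

*Removal of the defects.* Write $J=\sqrt{1-t^2}\,J'+tJ''$, with $t=n^{-1/4}$ and independent copies $J',J''$. Apply the previous step to $J'$ and condition on $J'$. By pigeonhole, $e^{n\Sigma/3}$ of the resulting configurations share both $E$ and $\xi_E$.

Apply Lemma 4 to the block $J''_{E,E^c}$, with $\delta=1/5$ and target $2t^{-1}\sqrt n\,(\log n)\,\xi_E$. W.h.p. all entries of $J''$ are at most $\log n$ in modulus. We obtain $e^{n\Sigma/7}$ configurations for which, under $J$, $y_i\ge\log n-o(1)$ on $E$.

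The block $J''_{E^c,E^c}$ is independent of this selection. For each selected configuration, w.h.p. it produces fields of modulus at most $\sqrt n\log n$. By Markov's inequality, w.h.p. this holds for half of them. For those, $y_i\ge\kappa/2-o(1)$ outside $E$. Take $\kappa_0=\kappa/4$ and $c_0=\Sigma/8$. ∎

## 3 Programs and attractors

Assume (2), and set

$$L=\lceil\log N\rceil,\quad d=1+\lfloor\log_2s\rfloor,\quad M=k^3L^{16},\quad\nu=k^2L^9,\quad S=\lfloor N^{1-\varepsilon/2}\rfloor .$$

Write addresses as elements of $\{\pm1\}^d$, and give the unused addresses arbitrary instructions. Before looking at $J$, reserve the following disjoint sets of neurons.

- Two *registers* $V_0,V_2$. Each has $k$ data neurons and $d$ blocks of $k^2L^6$ address neurons. The data neurons of $V_0$ are $1,\dots,k$. A register *holds* $(p,x)$ if its data neurons equal $x$ and each block $\alpha$ is constantly $p_\alpha$.
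- Two *hidden layers* $V_1,V_3$, each of $2^{d+2}M$ neurons.
- A set $Q$ of $4S\lceil N^{\varepsilon/4}\rceil$ candidates for the clock.

Let $P$ be their union and $B$ its complement. The index $r$ of $V_r$ is read modulo 4. We have $|V_0|\le3k^2L^7$, and (2) gives

$$|V_r|=o(S/L^2),\qquad\nu=o(\sqrt S),\qquad ML=o\big(S/\sqrt{|V_0|}\big),\qquad|P|=O(N^{1-\varepsilon/4}). \tag{7}$$

W.h.p. all $|J_{ij}|\le L$, and $J$ has operator norm $O(\sqrt N)$. Some choices below use auxiliary randomness. This is harmless, because the conclusions are existence statements about $J$.

### 3.1 The hidden layers

Let $r\in\{0,2\}$. The layer $V_{r+1}$ will read $V_r$ and write to $V_{r+2}$. For $a\in V_{r+1}$, let $g_a\in\mathbb R^k$ list the couplings $J_{aj}$ from the data neurons of $V_r$. Let $Y_{a\alpha}$ be the sum of $J_{aj}$ over address block $\alpha$ of $V_r$.

An instruction $I$ prescribes for each $i\in V_{r+2}$ a value $\operatorname{sign}(w_i\cdot x+b_i)$. Here $w_i\cdot x+b_i$ is an odd integer, and $\|w_i\|,|b_i|\le3$. For address neurons, $w_i=0$ and $b_i=\pm1$.

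We realize $I$ by choosing a subset of hidden neurons. The link between such subsets and random feature expansions is due to [10].

**Lemma 6.** *W.h.p., for $r\in\{0,2\}$, there are disjoint sets $H_p\subset V_{r+1}$ of size $M$, one for each address, and subsets $H_{p,I}\subset H_p$, one for each instruction, with the following properties. For all $p,I,x$, writing $T=\{a\in H_{p,I}:g_a\cdot x>0\}$:*

*(a) $p_\alpha Y_{a\alpha}\ge kL$ for all $a\in H_p$ and all $\alpha$;*

*(b) for $i\in V_{r+2}$, the sum $\sum_{a\in T}J_{ia}$ has the sign of $w_i\cdot x+b_i$ and modulus at least $2\nu$;*

*(c) for $i\notin V_0\cup V_2$, this sum has modulus at most $\nu$;*

*(d) at most $kL^2$ neurons $a\in H_p$ have $|g_a\cdot x|\le1/N$.*

*Proof.* The $Y_{a\alpha}$ are independent, with standard deviation $kL^3$. A neuron therefore satisfies (a) for a given $p$ with probability at least $(\frac12-L^{-2})^d\ge2^{-d-1}$, and it cannot do so for two addresses. By Chernoff's bound, w.h.p. each address has $M$ such neurons. Let $H_p$ be the first $M$. This choice does not bias $g_a$ or $(J_{ia})_{i\in V_{r+2}}$, which are independent standard Gaussian vectors.

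Take independent $U_a$, uniform on $[-1,1]$. Put $\Lambda=\sqrt k\,L^6$ and

$$\Psi_a=\sum_{i\in V_{r+2}}J_{ia}\Big(w_i\cdot g_a+\sqrt{\tfrac2{\pi k}}\;b_i\Big),\qquad H_{p,I}=\{a\in H_p:U_a<\Psi_a/\Lambda\}.$$

Since $\mathbb E\Psi_a^2=O(kL^7)$, fact 4 gives $\Pr(|\Psi_a|>\Lambda)\le Ce^{-cL^{5/2}}$. Outside this event, the conditional probability that $a\in H_{p,I}$ is $(1+\Psi_a/\Lambda)/2$. Also $\mathbb E[g_a\mathbf 1_{g_a\cdot x>0}]=x/\sqrt{2\pi k}$. It follows that, for $i\in V_{r+2}$,

$$\mathbb E\sum_{a\in T}J_{ia}=M\,\frac{w_i\cdot x+b_i}{2\Lambda\sqrt{2\pi k}}+o(1)=\frac{\nu L}{2\sqrt{2\pi}}\,(w_i\cdot x+b_i)+o(1).$$

The $M$ terms $J_{ia}\mathbf 1_{a\in T}$ are independent and bounded in modulus by $|J_{ia}|$, so they are uniformly subgaussian. Their sum deviates from its mean by more than $\nu$ with probability at most $2e^{-c\nu^2/M}=2e^{-ckL^2}$. There are at most $2^d(2k+2)^{3k}$ instructions, hence $e^{O(kL)}$ choices of $(p,I,x,i)$. A union bound proves (b).

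For (c), condition on the $U_a$ and on all couplings that touch a register. This fixes $T$. The sum is then a centred Gaussian of variance at most $M$, and the same union bound applies.

For (d), each neuron qualifies independently with probability at most $1/N$. So the failure probability for given $(p,x)$ is at most $(M/N)^{kL^2}\le2^{-kL^2}$. ∎

### 3.2 The clock

The clock is a ring of four populations, each of which excites the next, as in a synfire chain [20].

**Lemma 7.** *W.h.p. there are disjoint nonempty sets $C_0,\dots,C_3\subset Q$ whose outputs $c_r(i)=\sum_{j\in C_r}J_{ij}$ satisfy, for all $r'\ne r$,*

$$c_r(i)-c_{r'}(i)\ge\begin{cases}\sqrt S,& i\in C_{r+1},\\[2pt] S/(2\sqrt{|V_{r+1}|}),& i\in V_{r+1}.\end{cases} \tag{8}$$

*Moreover, $|c_r(i)|\le L\sqrt S$ for all $i\in B$.*

*Proof.* We fill $4S$ places, $S$ for each phase $r$, and then discard a few. Put $\omega=L^{1/3}$. Consider the couplings among the places, and between the places and the layers $V_0,\dots,V_3$. Let $\mathsf Q$ be the Gaussian law for them with the original covariance and the following means. For a place $j$ of phase $r$, the mean of $J_{ij}$ is $\omega/\sqrt S$ if $i$ is a place of phase $r+1$, and $|V_{r+1}|^{-1/2}$ if $i\in V_{r+1}$. All other means are zero.

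*Selection.* Fill the places in order, each from its own group of $\lceil N^{\varepsilon/4}\rceil$ candidates. For each candidate, inspect its couplings in both directions with the four layers and with the places already filled. These couplings are independent of everything inspected earlier.

Let $\rho$ be the density of their desired law with respect to their actual law. Under the desired law, $\log\rho$ is Gaussian with mean $\zeta^2/2$ and variance $\zeta^2$, where

$$\zeta^2\le\frac{2\omega^2+1}{1-\eta}.$$

This is where asymmetry is essential. In particular, $\rho>N^{\varepsilon/8}$ has probability at most $e^{-cL^{4/3}}$ under the desired law.

Accept each candidate with probability $\min(1,\rho N^{-\varepsilon/8})$, and take the first one accepted. One exists except with probability $e^{-N^{\varepsilon/8}/2}$. Its couplings have density proportional to $\min(\rho,N^{\varepsilon/8})$, so their law is within $O(e^{-cL^{4/3}})$ of the desired one in total variation. Summing over the places, we may assume that the selected couplings have law $\mathsf Q$.

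*Discarding.* Define the *margin* of a place $i$ of phase $r+1$ as $\min_{r'\ne r}(c_r(i)-c_{r'}(i))$, where the sums run over the places currently kept. Initially each difference has mean $\omega\sqrt S$ and variance at most $2S$. The margin is thus below $\omega\sqrt S/2$ with probability at most $3e^{-\omega^2/16}=o(L^{-2})$. W.h.p. this happens for at most $D=\lfloor S/L^2\rfloor$ places. Discard them. Then discard, one at a time, any place whose current margin is below $\sqrt S$.

Suppose the second stage discards $D$ places. Each of them received a total input of modulus at least $\omega\sqrt S/5$ from the previously discarded places of some one phase. Fix in advance the ordered list of discarded places and these $D$ phases. The $D$ inputs then involve disjoint sets of pairs of neurons, so they are independent Gaussians. Their means are $o(\sqrt S)$ and their variances are at most $2D$.

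The probability that all of them exceed $\sqrt S$ in modulus after centring is at most $2^De^{-S/4}$. There are only $e^{O(DL)}=e^{o(S)}$ choices of list and phases. So w.h.p. the process stops with at most $2D$ places discarded. The remaining places form the sets $C_r$, and the first line of (8) holds.

The discarding used only couplings among places. Under $\mathsf Q$ these are independent of the couplings to the layers. Hence w.h.p. the difference in (8) is at least $(S-2D)/\sqrt{|V_{r+1}|}-2L\sqrt S$ for all $i\in V_{r+1}$. By (7), this gives the second line.

Finally, the sets $C_r$ were chosen independently of all couplings that touch $B$. A Gaussian tail bound gives the last claim. ∎

### 3.3 The trajectories

*Proof of Theorem 1.* Apply Lemma 5 to $J_{BB}$. Then apply Lemma 4, with $\delta=\varepsilon/9$, to the resulting family and the independent matrix $J_{PB}$. W.h.p. their conclusions hold together with those of Lemmas 6 and 7, and $|\sum_{j\in P}J_{ij}|\le L\sqrt{|P|}$ for all $i\in B$. None of these events depends on a program, and the rest of the proof is deterministic.

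*Thresholds.* Fix a program. In $V_1$ we *use* the neurons of $H_{p,I}$, where $I$ is the instruction at address $p$. In $V_3$ we use those of $H_{p,I}$, where $I$ copies the data and writes the address $p$. For $i\in P$ define

$$\theta_i=\begin{cases}
c_r(i)-\frac12\sqrt S,& i\in C_{r+1},\\[2pt]
c_r(i),& i\text{ in the register }V_{r+1},\\[2pt]
c_r(i)+\frac12\sum_{j\in V_r}J_{ij}+\frac12\sum_\alpha p_\alpha Y_{i\alpha},& i\text{ a used neuron of }H_p\subset V_{r+1},\\[2pt]
\max_rc_r(i)+\sqrt S,&\text{otherwise.}
\end{cases}$$

In the third line, the last two terms together have modulus at most $|V_r|L\le\nu$. So in all cases $|\theta_i|\le\max_r|c_r(i)|+\sqrt S$. By the operator norm bound, the vector $v=J_{PP}\mathbf 1-2\theta$ has norm $O(\sqrt{N|P|})=O(N^{1-\varepsilon/8})$.

There are therefore $e^{cN}$ configurations $\xi$ on $B$, with $c=c_0/3$, such that

$$\xi_i(J_{BB}\xi)_i\ge\kappa_0\sqrt{|B|}\quad(i\in B),\qquad\|J_{PB}\xi-v\|\le1/N. \tag{9}$$

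Fix one of them. Say that a configuration is *in phase $r$* if it equals $\xi$ on $B$ and its positive neurons in $P$ form a set $C_r\cup W$, where $W\subset V_r$ is as follows.

- For even $r$, the register $V_r$ holds some $(p,x)$.
- For odd $r$, the set $W$ lies in some $H_p$ and differs in at most $kL^2$ elements from a set $T\subset H_p$ of Lemma 6.

Put $e_i=\sum_{j\in W}J_{ij}$. The bound $|J_{ij}|\le L$ and Lemma 6(c) give

$$|e_i|\le ML\ \text{ for all }i,\qquad|e_i|\le2\nu\ \text{ for }i\notin V_0\cup V_2. \tag{10}$$

By (9), the field on $i\in P$ satisfies

$$\big|h_i-2\,(c_r(i)+e_i-\theta_i)\big|\le1/N. \tag{11}$$

*One step.* We check that phase $r$ is followed by phase $r+1$.

1. A neuron of $B$ receives from $P$ the input $2c_r(i)+2e_i-\sum_{j\in P}J_{ij}=o(\sqrt N)$. By (9), it keeps its value.

2. By (7), (8), (10) and (11), the neurons of $C_{r+1}$ become positive. The other clock neurons, the unused neurons, and all layers except $V_{r+1}$ become negative.

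3. Let $r$ be even, with $V_r$ holding $(p,x)$. Up to an error $1/N$, the field on a used neuron $a\in H_{p'}\subset V_{r+1}$ is
$$g_a\cdot x+\sum_\alpha(p_\alpha-p'_\alpha)Y_{a\alpha}.$$
For $p'\ne p$ this is at most $kL-2kL$, by Lemma 6(a). For $p'=p$ it equals $g_a\cdot x$. By Lemma 6(d), the new set $W$ differs from the intended set $T$ in at most $kL^2$ elements.

4. Let $r$ be odd. For $i\in V_{r+1}$, the field is $2e_i$ up to an error $1/N$, and $e_i$ is within $kL^3\le\nu$ of $\sum_{a\in T}J_{ia}$. By Lemma 6(b), the register receives exactly the output of the instruction.

Let $\iota(p,x)$ be the configuration in phase 0 whose register holds $(p,x)$. Two steps write $\Pi(p,x)$ to $V_2$, and two more copy it to $V_0$. Thus $F^4\circ\iota=\iota\circ\Pi$. Different choices of $\xi$ give disjoint images, and only neurons of $P$ ever change. ∎

### 3.4 Attraction basins

*Proof of Theorem 2.* (a) Take a polynomial-space Turing machine for $\mathcal L$. Modify it so that on acceptance it enters one fixed configuration and stays there, while on rejection it runs a $u$-bit counter forever. Encode its configurations so that the initial one is $x$ followed by constants.

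One step of the machine is computed by a circuit of size polynomial in $u$. By inserting copy gates, arrange the circuit in $D$ layers, each reading only the preceding one. Identify the output layer with the input layer, and call it layer 0. The simultaneous update of all layers is a program $\Pi$ with $s=1$ and width $k\le u^A$, for some constant $A\ge1$. With $\gamma=1/(5A)$, condition (2) holds for $\varepsilon=1/5$.

Put the initial configuration in layer 0. Fill the other layers with the values that they take on the accepting configuration. Each application of $\Pi^D$ advances layer 0 by one machine step and restores the other layers.

If $x\in\mathcal L$, the program reaches a fixed point independent of $x$. Its image under $\iota$ lies on a cycle $\Gamma$, whose length is exactly 4 because of the clock. If $x\notin\mathcal L$, layer 0 takes at least $2^u$ values on the final cycle. In both cases the initial configuration of the network is $(x,\tau)$, with $\tau$ independent of $x$.

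(b) For every large $N$, some $J$ satisfies both (a) and the hypothesis. In its circuit, fix the last $N-u$ inputs of $\sigma$ to $\tau$. For the second question, also fix $\sigma'\in\Gamma$. The resulting circuit decides $\mathcal L$ on inputs of length $u$ and has size polynomial in $u$. Every large $u$ occurs for some $N$. ∎

### 3.5 The limits $\eta=0$ and $\eta=1$

*Proof of Proposition 3(a).* A solution determines the $N$ words $(\sigma_i(0),\dots,\sigma_i(3))$. Fix their empirical distribution, in one of at most $(N+1)^{16}$ ways.

The rows of $J$ are independent. If the diagonal entries were standard Gaussians, the signs of the four fields would have the same law $\rho$ at every neuron, determined by the empirical distribution. Removing the diagonal changes each probability by $O(N^{-1/2})$. At each neuron these signs must equal the cyclic shift of its word. Summing over all assignments of words bounds the expectation by

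$$(N+1)^{16}\Big(\sum_{w\in\{\pm1\}^4}\big[\rho(w)+O(N^{-1/2})\big]\Big)^N=e^{O(\sqrt N)}.\qquad∎$$

For the identity program, the conclusion of Theorem 1 would give $e^{cN}$ solutions. It therefore fails at $\eta=0$.

At $\eta=1$ the bound on the period is classical [21]. For the transients we adapt the argument of Etscheid and Röglin [14] for sequential local search.

*Proof of Proposition 3(b).* Say that $i$ *flips* at time $t$ if $\sigma_i(t+1)\ne\sigma_i(t-1)$. At a time without flips, a cycle of length 1 or 2 has been reached. By symmetry,

$$\sum_i|h_i(t)|-\sum_i|h_i(t-1)|=2\sum_{i\text{ flips at }t}|h_i(t)| .$$

W.h.p. $\sum_i|h_i|\le N^2$ for all configurations. Choose $m$ with $4N\le2^m<8N$, and put $\delta=N^{-16m}/2$. It suffices to show that w.h.p. no trajectory has $2^m$ consecutive flips, all with $|h_i(t)|\le\delta$.

List such flips in time order, and label each by its site and the parity of its time. For each $j\le m$, count the distinct labels in each dyadic block of length $2^j$, and add the counts. The total is $2^m$ for $j=0$ and at most $2N$ for $j=m$. So some block, of length $\ell\ge2$, has at least $\ell/(2m)$ repeated labels.

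Two consecutive occurrences of a label, at times $t<t'$, have fields of opposite signs. Hence $h_i(t')-h_i(t)$ is a nonzero integer linear form in the couplings of $i$, with modulus at most $2\delta$. It is determined by the labels and directions of the flips in the block, for which there are at most $(4N)^\ell$ possibilities.

Each coupling occurs in at most four of these forms. Repeatedly choose a form and a coupling in it, and discard the other forms containing that coupling. This leaves a triangular system of at least $\ell/(8m)$ forms. They all have modulus at most $2\delta$ with probability at most $(2\delta)^{\ell/(8m)}=N^{-2\ell}$. The union bound is $\sum_{\ell\ge2}(4/N)^\ell=o(1)$.

Finally, w.h.p. every field in every configuration exceeds $4^{-N}$ in modulus. The couplings can then be rounded to $O(N)$ bits without changing $F$, and direct simulation gives the circuits. ∎

## 4 Discussion

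Bastolla and Parisi contrast their model with Kauffman networks [22], in which sparse connectivity can freeze most elements and leave a small set that determines the dynamics. Theorem 1 shows that the fully connected model has invariant sets of this kind at every $0<\eta<1$. Indeed, it contains Kauffman networks themselves. One update of a Boolean network with bounded in-degree and $N^{1/4-\varepsilon}$ nodes takes a bounded number of instructions, including the clearing of scratch bits. A bounded power of $F$ therefore reproduces it exactly on a face of the cube.

There is also a consequence for the closing probabilities. Section 2.6 of [1] expects the number of cycles of length $l$ to lose its exponential growth at large $l$ when the remanent magnetization vanishes. But a program that only advances its address gives w.h.p. $e^{cN}$ cycles of length $4l$, with $c$ independent of $l$. In the notation of [1],

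$$\pi_N^+(0,4l)\ge(1-o(1))\,2^{-N}e^{cN}\qquad(0<\eta<1,\ l\le N^{1-\varepsilon}).$$

All overlaps along these cycles are $1-o(1)$. They are thus outside the saddle points retained in [4], which exclude overlap one.

Our results concern specially chosen initial configurations, and we give no efficient way to find them. They neither prove nor contradict the transition at $\eta\approx0.33$ for random starts. They show that, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, that statistical description cannot be refined into an efficient rule valid for every start, on either side of the transition.

We do not know whether the width $N^{1/4-\varepsilon}$ is optimal, and the proof does not cover negative $\eta$ or two-valued couplings. At $\eta=1$ it would be natural to replace Proposition 3(b) by a polynomial bound, as is known for sequential updating [23].
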